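# Imputations Reveal Their Imputer: Multiple Imputation Tests Without Congeniality

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an imputation model and a later analysis are uncongenial, Rubin's variance estimator and the tests built on it can be wrong in either direction. Existing remedies either require the imputer's cooperation or inflate the variance to a conservative bound. We show that ordinary Bayesian imputations already contain what is needed to do better. Covariances between different rows of the completed data sets determine the imputer's influence function, apart from its projection on information that is never imputed. This projection vanishes under broad conditions, which include misspecified imputers when every variable is sometimes missing. One combining rule then estimates the true variance consistently, as the sample size and then the number of imputations grow. It gives the stacked likelihood ratio test its nominal level and the local power of an oracle calibration. Neither the imputation model nor equal fractions of missing information are needed. When the projection does not vanish, we give an estimable bound for proper imputers that improves on that of Xie and Meng, and we prove that it is sharp.

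## 1. Historical Difficulties and Partial Remedies

### 1.1 The Need for Tests That Survive Uncongeniality

Multiple imputation (MI; Rubin, 1987) divides one inference between two parties. An imputer releases $m$ completed data sets, and an analyst, who usually does not know how they were made, combines $m$ complete-data analyses. When the two procedures are uncongenial (Meng, 1994), Rubin's variance can be inconsistent even if both parties use correct models (Fay, 1992; Robins and Wang, 2000).

Chan and Meng (2022) repaired the MI likelihood ratio test (LRT) by stacking the completed data sets. Their calibration relies on Rubin's variance decomposition and on equal fractions of missing information (EFMI). Chan (2022) removed EFMI. The first open problem listed by Chan and Meng, testing under uncongeniality, is harder because the correct null distribution depends on a model that the analyst never sees.

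Chan and Meng also found that the missing information can be measured by the disagreement among completed data sets. We ask how much more this disagreement reveals when it is examined row by row. The answer rests on a simple fact: *a Bayesian imputer learns from an imputed row exactly as from an observed one*. Each imputation therefore perturbs every incomplete row and shows how the other rows respond. These responses also govern the sampling variance.

### 1.2 Summary of the Major Findings

- **An identity.** A single function determines both the sampling error of the MI estimator and the cross-row covariances of the imputations (Theorem 1). The imputer need not be parametric or correct.
- **A consistent combining rule.** Two regressions on the stacked data recover this function, and hence the true variance, under a condition we call transparency (Theorem 2). Propositions 2 and 3 give primitive conditions for recovery.
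- **A calibrated test.** The stacked LRT then has asymptotically exact level without congeniality or EFMI, and remains invariant to parametrization (Theorem 3).
- **The limit of what is possible.** For a proper imputer, the departure from transparency is itself estimable, which yields a valid test (Theorem 4). No combining rule can reduce the remaining ambiguity, even locally (Theorem 5).

Sections 2 and 3 present these results, Section 4 gives examples, and Section 5 lists limitations. Appendices A and B contain the proofs.

### 1.3 Notation and Complete-Data Procedures

The observed rows $\mathbb O=(O_1,\dots,O_n)$ are i.i.d. Each records a missingness pattern and the observed entries of a vector in $\mathbb R^p$. Given $\mathbb O$, the imputer draws completed rows $(X_1,\dots,X_n)$ by a rule that treats rows symmetrically. The analyst receives $m\ge2$ conditionally independent copies $(X_i^{(\ell)})_{i\le n}$, $\ell=1,\dots,m$, in a common row order. They contain all variables used by the imputer, although the analysis may ignore some.

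Let $Q$ be the limiting law of $(O_1,X_1)$, as specified in Assumption 2 below, and let $\|\cdot\|$ be its $L^2$ norm. For vector-valued functions $u,v$ of a row, put $Au=E_Q(u\mid O)$ and
$$
U(u,v)=E_Q(uv^\top),\qquad K(u,v)=E_Q\{Au\,(Av)^\top\},\qquad M=U-K .
$$
These are the total, known and missing parts of a second moment. We abbreviate $U(u,u)$ to $U(u)$, and similarly for other forms.

Write $u_i^\ell=u(O_i,X_i^{(\ell)})$, let $\bar u_i$ be its average over $\ell$, and let $\tilde u_i^\ell=u_i^\ell-\bar u_i$. Define
$$
\hat U(u,v)=\frac1{nm}\sum_{i,\ell}u_i^\ell v_i^{\ell\top},\qquad
\hat M(u,v)=\frac1{n(m-1)}\sum_{i,\ell}\tilde u_i^\ell\tilde v_i^{\ell\top},
$$
$$
\hat K(u,v)=\frac1n\sum_i\bar u_i\bar v_i^\top,\qquad
\hat\Gamma(u,v)=\frac1{n(m-1)}\sum_\ell\sum_{i\ne j}\tilde u_i^\ell\tilde v_j^{\ell\top},
$$
and $\|u\|_n^2=\operatorname{tr}\hat U(u)$. Then $\hat B=\hat M+\hat\Gamma$ is $n$ times Rubin's between-imputation covariance of two sample means, split into within-row and cross-row parts.

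Let $\hat\theta^{(\ell)}\in\mathbb R^k$ be the analyst's estimates and $\bar\theta$ their average. The statistic $\hat d_L$ of Chan and Meng is $1/m$ times the LRT statistic of the stacked data.

**Assumption 1 (the analyst).** There are $\theta^*$ and $\phi(x)$, with $E_Q\phi=0$, such that the following hold for each $m$ as $n\to\infty$.

(a) $\hat\theta^{(\ell)}=\theta^*+n^{-1}\sum_i\phi(X_i^{(\ell)})+o_p(n^{-1/2})$.

(b) The analyst has an estimate $\hat\phi$ with $\|\hat\phi-\phi\|_n=o_p(1)$ and $n^{-1}\sum_i\hat\phi(X_i^{(\ell)})=\hat\theta^{(\ell)}-\bar\theta+o_p(n^{-1/2})$.

(c) (For tests only.) The analyst has a consistent estimate $\hat\Omega$ of a positive definite $\Omega$, and under $H_0:\theta^*=\theta_0$,
$$\hat d_L=n(\bar\theta-\theta_0)^\top\Omega^{-1}(\bar\theta-\theta_0)+o_p(1).$$

For a smooth likelihood these are the usual Taylor expansions, with $\hat\phi=\dot\theta\hat I^{-1}\hat s$ and $\hat\Omega=\dot\theta\hat I^{-1}\dot\theta^\top$. Here the Jacobian $\dot\theta$, the per-row observed information $\hat I$ and the score $\hat s$ are evaluated at the stacked maximum likelihood estimate.

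If the imputer's model is correct and the data are missing at random (MAR), then $\theta^*$ is the complete-data estimand. Otherwise it is the limit of the MI estimator, as in Robins and Wang (2000).

Unless $m$ is declared fixed, $T_{m,n}\to_pT$ means that $\lim_m\limsup_nP(|T_{m,n}-T|>\epsilon)=0$ for all $\epsilon>0$. Rubin's variance also needs $m\to\infty$ to be consistent, even under congeniality.

### 1.4 The Current Remedies and Their Costs

Let $V$, $U$ and $B$ be the limiting sampling, within-imputation and between-imputation variances, scaled by $n$. Rubin's rule estimates $U+B$ in place of $V$. Three kinds of remedy are available.

First, one can use the imputer's model. Robins and Wang (2000) estimate $V$ consistently, even under misspecification, from the imputer's scores and influence functions. The recent implementation by Yu, D'Agostino McGowan and Williamson (2026) likewise uses the fitted imputation models.

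Second, one can change what is released. The imputer may bootstrap before imputing, whereas bootstrapping afterwards generally fails (Bartlett and Hughes, 2020). The closest work to ours is by Yang and Kim (2016). They use within-row and cross-row covariances to estimate $V$ for one incomplete outcome under a correct parametric model, but require the imputer to impute the observed outcomes as well.

Third, one can be conservative. For a correct imputation model, Xie and Meng (2017) bound $V$ by $2(U+B)$, or by $(\sqrt U+\sqrt B)^2$ when $k=1$.

Only the third remedy is open to an analyst who holds nothing but a standard release. We work under that same restriction.

## 2. Recovering the Imputer's Influence

### 2.1 One Function With Two Roles

Write $u_i=u(O_i,X_i)$ and $\xi(u)=n^{-1/2}\sum_i\{u_i-E(u_i\mid\mathbb O)\}$.

**Assumption 2 (a stable imputer).** There are constants $C\ge1$ and $c>0$, and a function $w(x)$ with $E_Qw=0$, such that the following hold for all measurable $u$ with $|u|\le1$.

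(a) $E|E(u_1\mid\mathbb O)-Au(O_1)|+E|\operatorname{Cov}(u_1,u_2\mid\mathbb O)|\le Cn^{-c}$.

(b) The fourth moments of $\xi(u)$, $\xi(\phi)$, $\phi(X_1)$ and $w(X_1)$ are at most $C$.

(c) For some functions $c_n$,
$$
E\Big\{\sum_{j\ge2}\phi(X_j)\Bigm|\mathbb O,X_1\Big\}=c_n(O_2,\dots,O_n)+w(X_1)+\varepsilon_n,\qquad E|\varepsilon_n|^2\to0. \tag{2.1}
$$

(d) $\sqrt n\,E\phi(X_1)\to0$.

For a Bayesian imputer who treats the missingness as ignorable, the left side of (2.1) depends on the first row only through $X_1$. It does not matter which entries of that row were observed. Condition (c) asks that this dependence stabilize, so $w(x)$ is the effect of a row $x$ on all the other rows. The analyst knows neither $w$ nor $Q$.

To verify Assumption 2, call an imputer *regular parametric* if it draws from the posterior predictive distribution of a model $f(x\mid\gamma)$, ignoring the missingness mechanism, and the following hold.

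- The density is positive with respect to a product measure. The parameter space is compact and convex, and the prior density is continuous and positive.
- The functions $\log f(x\mid\gamma)$ and $\log f(o\mid\gamma)$ are $C^2$ in $\gamma$, the function $A_\gamma\phi=E_\gamma(\phi\mid O)$ is $C^1$, and derivatives pass under integrals.
- Some $F(x)\ge1$ dominates $\phi$ and the first two derivatives of $\log f(x\mid\gamma)$, and $E\sup_\gamma A_\gamma F^r<\infty$ for every $r$.
- The expected observed-data log-likelihood has a unique maximizer $\gamma^*$. It is interior, and the negative Hessian $H$ there is positive definite.

The model may be wrong, and MAR may fail. Let $S(x)$ be the complete-data score at $\gamma^*$.

**Proposition 1.** *Assumption 2 holds in each of the following cases.*

*(i) The imputer is regular parametric. Then $A=A_{\gamma^*}$ and $w=\kappa H^{-1}S$, where $\kappa=M(\phi,S)$.*

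*(ii) $X=(Y,Z)$, where $Z$ indexes finitely many observed strata, and $Y$ is missing as a block with probability $q(Z)\in(0,1)$. The imputer uses independent Dirichlet process priors within strata, and $\phi$ is bounded. Then $w=\{\phi-E_Q(\phi\mid Z)\}\,q/(1-q)$.*

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$\chi=\phi+w,\qquad V=K(\chi),\qquad B=M(\phi,\chi).$$
*For each fixed $m$, the following hold as $n\to\infty$.*

*(i) We have*
$$
\sqrt n(\bar\theta-\theta^*)=\frac1{\sqrt n}\sum_iA\chi(O_i)+\frac1m\sum_\ell\xi^{(\ell)}(\phi)+o_p(1).
$$
*The two terms are uncorrelated, with variances $V$ and $B/m+o(1)$.*

*(ii) If $g(X_1)$ and $\xi(g)$ have fourth moments at most $C$, then*
$$
\hat\Gamma(g,\hat\phi)=M(g,w)+R+o_p(1),\qquad E(R\mid\mathbb O)=0,\quad E|R|^2\le C'/m, \tag{2.2}
$$
*where $C'$ depends only on $C$. The same expansion holds for $\hat\Gamma(\hat\phi)$, with $g=\phi$ on the right.*

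For parametric imputers, (i) is the type of expansion obtained by Robins and Wang (2000). Part (ii) shows that the unknown $w$ in that expansion satisfies a linear equation with an estimable right side, for every bounded $g$ that the analyst chooses.

Reading sensitivities from posterior covariances is an established idea (Efron, 2015; Giordano and Broderick, 2023). Those methods evaluate the likelihood or its derivatives at posterior draws of the parameter. Here both the likelihood and the draws are hidden.

### 2.2 A Consistent and Non-Negative Estimator of $V$

On square-integrable functions of $X$, define the missing-information operator
$$\mathcal Mu(x)=E_Q(u-Au\mid X=x).$$
It is self-adjoint and non-negative, and $M(u,v)=E_Q\{(\mathcal Mu)v^\top\}$. The operator $I-\mathcal M$ is the transition operator of a two-block data augmentation chain (Liu, Wong and Kong, 1994).

The null space $\mathcal Z$ of $\mathcal M$ consists of the functions of $X$ that are almost surely functions of $O$. These are the features that imputation never changes. Write $u_0$ for the projection of $u$ on $\mathcal Z$, which is a conditional expectation, and put $u_\perp=u-u_0$. We call the imputer **transparent** for the analysis if $w_0=0$.

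For a vector $G$ of functions, let $D=\mathcal MG$. By (2.2), $\hat\Gamma(G,\hat\phi)$ estimates $E_Q(Dw^\top)$. We can therefore regress $w$ on $D$ without observing a single value of $w$. The regressors $D$ can be learned from within-row variation, which Wang and Robins (1998) used to estimate missing information.

Fix functions $g_1,g_2,\dots$, bounded by one, whose span is dense in $L^2$ of every law on $\mathbb R^p$. Indicators of rational rectangles suffice. Choose $J=J_m$, $\lambda=\lambda_m>0$ and $N=N_n$ with
$$J\to\infty,\qquad\lambda\to0,\qquad J/(m\lambda)\to0,\qquad N\to\infty,\qquad N=n^{o(1)}.$$
One choice is $J=\lceil m^{1/3}\rceil$, $\lambda=m^{-1/3}$ and $N=\lceil\log n\rceil$. Put $G=(g_1,\dots,g_J)^\top$.

> **Algorithm 1.** *Input:* the completed data sets and $\hat\phi$.
>
> 1. For $j\le J$, let $\hat D_j$ minimize $\hat U(d)-2\hat M(d,g_j)$ over $d=\sum_{t\le N}b_tg_t$ with $\sum_t|b_t|\le N$. This is a least squares regression of $m\tilde g_j/(m-1)$ on the stacked rows.
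> 2. Set $\hat w=\hat\Gamma(G,\hat\phi)^\top\{\hat U(\hat D)+\lambda I\}^{-1}\hat D$.
> 3. Return $\hat V=\hat K(\hat\phi+\hat w)$.

The output is always positive semidefinite, and it does not involve the null hypothesis.

**Theorem 2.** *Under Assumptions 1 and 2, $\hat V\to_pV_\perp:=K(\phi+w_\perp)$. If the imputer is transparent, then*
$$\|\hat w-w\|_n\to_p0\qquad\text{and}\qquad\hat V\to_pV.$$

The theorem requires neither smoothness of $w$ nor a lower bound on the nonzero spectrum of $\mathcal M$. In particular, missingness probabilities may come arbitrarily close to zero.

### 2.3 Conditions for Transparency

Let $X=(Y,Z)$, where $Z$ collects the variables that are always observed. A parametric imputer is *conditional* if it models only $Y$ given $Z$, or gives the margin of $Z$ separate parameters.

**Proposition 2.** *Suppose that the law of $X$ under $Q$ is equivalent to a product measure. Suppose also that each coordinate of $Y$ is missing in some pattern whose $Q$-probability given $X$ is almost surely positive. Then $\mathcal Z=L^2(Z)$, and:*

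*(i) if $Z$ is empty, every stable imputer is transparent for every analysis, whether or not its model is correct or MAR holds;*

*(ii) under MAR, every correct, conditional, regular parametric imputer is transparent for every analysis.*

The imputer of Proposition 1(ii) is also transparent, since there $\mathcal Z=L^2(Z)$ and $E_Q(w\mid Z)=0$. Misspecified conditional imputers need a small change to the algorithm. Let $a(O)$ indicate that all of $Y$ is missing.

**Proposition 3.** *Let Assumption 1 hold, and let the imputer be conditional and regular parametric, but possibly misspecified. Suppose that $Q(a=1\mid X)>0$ almost surely. In Step 1, replace $\hat M(d,g_j)$ by $\hat M\{(1-a)d,g_j\}+\hat U(ad,g_j)$. Then $\|\hat w-w\|_n\to_p0$ and $\hat V\to_pV$.*

For regression imputation of one variable, the positivity condition says only that it can be missing at every covariate value. The analyst then recovers the Robins–Wang variance without knowing which regression was fitted or whether it was right.

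### 2.4 Reference Null Distribution

For $\zeta\sim\mathcal N_k(0,\Sigma)$, let $\mathsf p(d;\Omega,\Sigma)=P(\zeta^\top\Omega^{-1}\zeta\ge d)$. This is the weighted $\chi^2$ tail familiar from misspecified LRTs (Kent, 1982). The proposed $p$-value, and that of an oracle who knows the imputer and the true law, are
$$
\hat p=\mathsf p\{\hat d_L;\hat\Omega,\hat V+\hat B(\hat\phi)/m\},\qquad p_{\rm or}=\mathsf p(\hat d_L;\Omega,V+B/m).
$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $V$ positive definite. Suppose that the imputer is transparent, or that Proposition 3 applies and its modification is used. Then:*

*(i) under $H_0$, $\lim_m\limsup_n|P(\hat p\le\alpha)-\alpha|=0$ for every $\alpha\in(0,1)$;*

*(ii) $\hat p-p_{\rm or}\to_p0$ under $H_0$ and under every contiguous sequence of laws for $\mathbb O$;*

*(iii) with the likelihood choices of $\hat\phi$ and $\hat\Omega$ in Section 1.3, $\hat p$ is invariant to smooth reparametrization for all $m,n$.*

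## 3. Sharp Bounds Without Transparency

### 3.1 A Test That Is Valid for Proper Imputers

Transparency can fail when the imputer borrows strength from the distribution of data that are never missing. Call the imputer *proper* if $B=\operatorname{Var}_Q(A\chi-\phi)$. This is Rubin's requirement that $B$ measure the variance of the difference between the MI and complete-data estimators. Since $\operatorname{Var}_Q(A\chi-\phi)=K(w)+M(\phi)$, it is equivalent to
$$K(w)=M(\phi,w). \tag{3.1}$$
Under MAR, a correct regular parametric imputer is proper for every analysis, congenial or not. Indeed, $H=K(S)$, so both sides of (3.1) equal $\kappa H^{-1}\kappa^\top$.

Properness reveals the size of $w_0$. Put $\Phi=U(\phi_0)$ and $\Delta=U(w_0)$, and define
$$
\hat\Phi=\hat U\big(\hat\phi-\hat M(G,\hat\phi)^\top\{\hat U(\hat D)+\lambda I\}^{-1}\hat D\big),\qquad
\hat\Delta=\{\hat\Gamma(\hat\phi)-\hat K(\hat w)\}_+,
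$$
where the subscript $+$ sets negative eigenvalues to zero. For a $k\times k$ matrix $\rho$ of operator norm at most one, let
$$V(\rho)=V_\perp+\Delta+\Phi^{1/2}\rho\Delta^{1/2}+\Delta^{1/2}\rho^\top\Phi^{1/2}.$$
Let $\hat V(\rho)$ be its plug-in version, and set
$$\hat p^+=\sup_\rho\mathsf p\{\hat d_L;\hat\Omega,\hat V(\rho)_++\hat B(\hat\phi)/m\}.$$

**Theorem 4.** *Let Assumptions 1 and 2 and (3.1) hold.*

*(i) $\hat\Phi\to_p\Phi$ and $\hat\Delta\to_p\Delta$, and $V=V(\rho)$ for some such $\rho$.*

*(ii) If $V$ is positive definite and $H_0$ holds, then $\limsup_m\limsup_nP(\hat p^+\le\alpha)\le\alpha$. If also $\Delta=0$ or $\Phi=0$, then $\hat p^+-p_{\rm or}\to_p0$.*

*(iii) For $k=1$, $V$ lies between $V^\pm=V_\perp+\Delta\pm2\sqrt{\Phi\Delta}$, and*
$$V^+\le\Big\{\sqrt{U(\phi)-M(\phi)}+\sqrt{B-M(\phi)}\Big\}^2.$$

An analyst who trusts the imputer to be proper therefore need not assume transparency, because $\hat p^+$ adapts to it. Moreover, $V^+$ is strictly below the Xie–Meng bound whenever $M(\phi)>0$, that is, whenever imputation affects $\phi$ at all.

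### 3.2 No Combining Rule Can Do Better

A *scenario* consists of a true law, an MAR mechanism and a correct regular parametric imputer. The analyst estimates the mean of a fixed bounded function.

**Theorem 5.** *Take any scenario with bounded envelope $F$. Let $w_0'$ be any bounded, mean-zero vector of functions in $\mathcal Z$ with $U(w_0')=\Delta$. There are two families of scenarios $(s,\eta)$, with $s=1,2$ and $\eta$ near zero in a Euclidean space, that have the following properties.*

*(i) Scenario $(1,0)$ is the given one. Scenarios $(1,\eta)$ and $(2,\eta)$ differ only in their imputers.*

*(ii) As $\eta\to0$, their sampling variances tend to $V$ and $K(\phi+w_\perp+w_0')$, respectively.*

*(iii) For every $m$, every small $\delta>0$, and all events $\mathcal A_n$ determined by $\mathbb O$ and the completed data sets,*
$$
\liminf_n\Big\{\sup_{|\eta|<\delta}P_{1,\eta}(\mathcal A_n)+\sup_{|\eta|<\delta}P_{2,\eta}(\mathcal A_n^c)\Big\}\ge1.
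$$

*The second limit in (ii) can be made equal to either of $V^\pm$ when $k=1$, and to any $V(\rho)$ when $\dim\mathcal Z>2k$.*

For $k=1$, take $v<V^+$ and let $\mathcal A_n$ be the event that some variance rule exceeds $v$. If the rule stays below $v$ with high probability throughout the first family, it also does so in a correct scenario whose variance is nearly $V^+$. The bound is thus sharp around each given scenario, however many imputations are released.

## 4. Analytic Investigation and Findings

### 4.1 A Closed Form for Fixed $m$

**Corollary 1.** *Let Assumptions 1 and 2 hold for a proper, transparent imputer. If $\mathcal Mg=\phi_\perp$, then*
$$V=U(\phi)-B+M(g,w)+M(w,g).$$
*If, under $Q$, $Y$ is missing as a block with probability $q(Z)$ given $X$, and $q$ is bounded away from zero, one may take $g=\phi/q$. If $q$ is constant and $\hat q$ is the fraction of incomplete rows, then for each fixed $m\ge2$,*
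$$
\hat U(\hat\phi)-\hat B(\hat\phi)+\frac2{\hat q}\hat\Gamma(\hat\phi)=V+R+o_p(1),\qquad ER=0,\quad E|R|^2=O(1/m).
$$

This rule needs no tuning. It retains under uncongeniality the large-sample unbiasedness that Rubin's rule has under congeniality.

### 4.2 Four Examples

In each example the imputer fits a normal model with unit variance and one mean parameter $\gamma$, with $\gamma^*=0$.

1. **A domain mean.** The imputer correctly takes $Y\sim\mathcal N(\gamma,1)$, independent of a binary $Z$ with $P(Z=1)=0.1$. Here $q=1/2$, and the analyst estimates $E(Y\mid Z=1)$. Then $\phi=10ZY$ and $w=Y$.
2. **Regression through the origin.** The imputer correctly takes $Y\mid Z\sim\mathcal N(\gamma Z,1)$, with $Z$ uniform on $\{1,3\}$. Here $q(1)=0.1$ and $q(3)=0.9$, and the analyst estimates $EY$. Then $\phi=Y$ and $w=14ZY/9$.
3. **A wrong variance.** The imputer takes $Y\sim\mathcal N(\gamma,1)$, but the true variance is 4. Here $q=0.8$, $\phi=Y$ and $w=4Y$.
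4. **A fully observed group.** The imputer correctly assumes a common mean in two equally likely groups. Here $q(0)=0$ and $q(1)=1/2$, and the analyst estimates the difference of means. Then $\phi=2(2Z-1)Y$, $w=2Y/3$, $\Phi=2$ and $\Delta=2/9$.

**Table 1.** Limits of the variance rules, calculated from Theorems 1, 2 and 4.

| Example | True $V$ | Rubin | Xie–Meng | Proposed |
|---|---|---|---|---|
| 1 | 6.50 | 15.50 | 30.33 | 6.50 |
| 2 | 4.54 | 3.68 | 6.95 | 4.54 |
| 3 | 20.00 | 5.60 | 10.66 | 20.00 |
| 4 | 2.67 | 5.33 | 9.95 | [2.67, 5.33] |

Rubin's rule errs in both directions. Example 3 violates the premise of the Xie–Meng bound, and even doubling Rubin's variance is insufficient there.

Example 4 shows where the ambiguity of Section 3 comes from. An imputer who assumed *opposite* group means would also be correct and would produce the same limiting covariances among imputations. Its sampling variance would be 5.33.

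## 5. Conclusion, Limitation and Future Work

A release of Bayesian imputations determines the imputer's influence on any regular analysis, apart from the part carried by data that are never imputed. This gives asymptotically exact tests for transparent imputers and sharp bounds for proper ones. Several limitations remain.

- The level guarantees let $m$ grow. Corollary 1 gives unbiasedness at fixed $m$, but no reference distribution. We have not studied finite-sample tuning.
- We calibrate inference for $\theta^*$. A variance rule cannot remove bias caused by a wrong imputation model.
- Assumption 2(c) can fail for incompatible chained equations, predictive mean matching, and imputers who use unreleased variables.
- Apart from Proposition 3, we do not cover imputers that are neither transparent nor proper.

## Appendix A. Supplementary Results

Constants may change from line to line.

**Lemma A.1.** *Let Assumption 2 hold and fix $m$.*

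*(i) For some $C',c'>0$ and all $u,v$ bounded by one,*
$$E|\hat U(u,v)-U(u,v)|+E|\hat M(u,v)-M(u,v)|\le C'n^{-c'}.$$

*(ii) If $u_1,v_1$ have fourth moments bounded in $n$, both errors tend to zero in $L^1$. Also, $E(u_1\mid\mathbb O)-Au(O_1)\to0$ in $L^2$, and $\operatorname{Cov}(u_1,v_1\mid\mathbb O)-\operatorname{Cov}_Q(u,v\mid O=O_1)\to0$ in $L^1$.*

*Proof.* (i) The difference $\hat U-\hat M$ is the average over $\ell\ne\ell'$ of $n^{-1}\sum_iu_i^\ell v_i^{\ell'}$. Given $\mathbb O$, the covariance of summands $i\ne j$ has absolute value at most
$$|\operatorname{Cov}(u_i,u_j\mid\mathbb O)|+|\operatorname{Cov}(v_i,v_j\mid\mathbb O)|.$$
The expected conditional variance is therefore $O(n^{-1}+n^{-c})$. The conditional mean is within $O(n^{-c})$ in $L^1$ of the i.i.d. average of $Au\,Av$, whose mean is $K(u,v)$. Applying this argument to the pair $(uv,1)$ handles $\hat U$.

(ii) Assumption 2(a), applied to truncations of $u^4$ and $v^4$, gives $u,v\in L^4(Q)$. Truncating at level $b$ changes each function by $O(1/b)$ in $L^2$, both under $Q$ and uniformly in $n$. Apply (i) and Assumption 2(a) to the truncations, and let $b\to\infty$. ∎

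The next lemma is a moment version of the misspecified Bernstein–von Mises theorem (cf. Kleijn and van der Vaart, 2012). For a regular parametric imputer, put $t=\sqrt n(\gamma-\gamma^*)$ and $W_n=n^{-1/2}\sum_iAS(O_i)$. Then $W_n$ has mean zero and bounded moments of all orders.

**Lemma A.2.** *Let $\pi_n$ be the posterior of $t$ reweighted by $\exp b_n(t)$, where $b_n$ may be random. Suppose that $|b_n(t)|\le\beta_n|t|$, where $\beta_n$ has bounded moments of all orders. Suppose also that $b_n(t)\to t^\top v$ locally uniformly in probability, for a constant $v$. Then, for every $r$,*
$$
\sup_nE\int|t|^rd\pi_n<\infty,\qquad
\int(1+|t|^r)\,d\big|\pi_n-\mathcal N\{H^{-1}(W_n+v),H^{-1}\}\big|=o_p(1).
$$

*Proof.* The Hessian of $\log f(O\mid\gamma)$ is continuous and is dominated by $\bar F=2\sup_\gamma A_\gamma F^2$, which has all moments. Cover the parameter space by finitely many balls on which its expected oscillation is small. Moment bounds for i.i.d. sums then show that the average Hessian is uniformly within any fixed $\epsilon$ of its mean, outside an event of probability $O(n^{-r})$ for every $r$.

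By compactness, uniqueness of $\gamma^*$ and positivity of $H$, the expected log-likelihood ratio lies between two negative multiples of $|\gamma-\gamma^*|^2$. For small $\epsilon$, Taylor's formula therefore gives, on the good event and throughout the parameter space,
$$
t^\top W_n-c_2|t|^2\le\sum_i\log\frac{f(O_i\mid\gamma)}{f(O_i\mid\gamma^*)}\le t^\top W_n-c_1|t|^2,\qquad c_1,c_2>0.
$$

Let $\nu_n=1+|W_n|+\beta_n$. Bound the normalizing constant below by integrating over $|t|\le1$. The density of $\pi_n$ is then at most $C\exp\{\nu_n(1+|t|)-c_1|t|^2\}$. This is at most $Ce^{-c_1|t|^2/2}$ when $|t|\ge\max(1,4\nu_n/c_1)$. Hence $\int|t|^rd\pi_n\le C_r\nu_n^r$ on the good event. On its complement, $|t|\le C\sqrt n$. This proves the first claim.

Up to an additive constant, the log density equals $t^\top(W_n+v)-t^\top Ht/2+o_p(1)$, uniformly on bounded sets. Since $\nu_n$ is tight, the tail bound gives the second claim. ∎

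## Appendix B. Proofs

**Proof of Proposition 1.** (i) For $|u|\le F$, we have $\partial_\gamma A_\gamma u=\operatorname{Cov}_\gamma\{u,\partial_\gamma\log f(X\mid\gamma)\mid O\}$. Hence
$$|A_\gamma u-Au|\le\bar F|t|/\sqrt n. \tag{B.1}$$
The completed rows are independent given $(\mathbb O,\gamma)$. Thus $\operatorname{Cov}(u_1,u_2\mid\mathbb O)$ is the posterior covariance of $A_\gamma u(O_1)$ and $A_\gamma u(O_2)$. Condition (a) follows from (B.1) and Lemma A.2.

For (b), split $\xi(u)$ into $n^{-1/2}\sum_i\{u_i-A_\gamma u(O_i)\}$ and a remainder. The first part has conditionally independent, centered terms, and so has bounded fourth moment. By (B.1), the remainder is at most $\{|t|+E(|t|\mid\mathbb O)\}\,n^{-1}\sum_i\bar F(O_i)$, which has bounded moments. Finally, $EF^r(X_1)\le E\sup_\gamma A_\gamma F^r$ controls $\phi(X_1)$ and $w(X_1)$.

For (c), let $E_\alpha$ denote expectation under the posterior from $O_2,\dots,O_n$, reweighted by $f(X_1\mid\gamma)^\alpha$, for $0\le\alpha\le1$. Put $\Psi(\gamma)=\sum_{j\ge2}A_\gamma\phi(O_j)$. Since $f(O_1\mid\gamma)f(X_1\mid O_1,\gamma)=f(X_1\mid\gamma)$, the left side of (2.1) is $E_1\Psi$. Take $c_n=E_0\Psi$. Differentiation in $\alpha$ gives
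$$
E_1\Psi-E_0\Psi=\int_0^1\operatorname{Cov}_\alpha\{\Psi(\gamma),\log f(X_1\mid\gamma)\}\,d\alpha. \tag{B.2}
$$

Write $\Psi(\gamma)-\Psi(\gamma^*)=\sqrt n\,\kappa_n(t)t$, where $\kappa_n(t)$ averages $n^{-1}\partial_\gamma\Psi$ along the segment from $\gamma^*$ to $\gamma$. Then $|\kappa_n(t)|\le n^{-1}\sum_j\bar F(O_j)$. By the uniform law of large numbers, $\kappa_n(t)\to\kappa$ locally uniformly in probability. Also,
$$
\log\frac{f(X_1\mid\gamma)}{f(X_1\mid\gamma^*)}=\frac{S(X_1)^\top t}{\sqrt n}+O\Big\{\frac{F(X_1)|t|^2}n\Big\}.
$$
Apply Lemma A.2 to rows $2,\dots,n$, with $\beta_n=F(X_1)/\sqrt n$ and $v=0$. The integrand in (B.2) is bounded in every $L^r$, uniformly in $\alpha$, and equals $\kappa H^{-1}S(X_1)+o_p(1)$. The error therefore vanishes in $L^2$, which proves (c). Moreover, $E_Qw=\kappa H^{-1}E(AS)=0$.

For (d), define $\kappa_n$ using all $n$ rows. Since $E(A\phi)=0$, we have $\sqrt nE\phi(X_1)=E\{\kappa_n(t)t\}$. By Lemma A.2, the posterior mean of $\kappa_n(t)t$ differs from $\kappa H^{-1}W_n$ by $o(1)$ in $L^1$. Now use $EW_n=0$.

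(ii) Here $Q$ imputes from the population law of the respondents in each stratum. Let $n_z$ be the number of respondents in stratum $z$, and $\alpha_z$ the prior mass. Outside an event of exponentially small probability, every $n_z$ is of order $n$. The posterior mean distribution is within $O(1/n_z)$ of the respondents' empirical distribution. The posterior integral of a bounded function has second and fourth central moments $O(n_z^{-1})$ and $O(n_z^{-2})$. These facts give (a), (b) and (d).

For (c), compute $n_z$ and the posterior mean $\hat\mu_z$ of $\phi$ without row 1. Adding a complete row $x$ in stratum $z$ changes $\hat\mu_z$ by $\{\phi(x)-\hat\mu_z\}/(n_z+\alpha_z+1)$. Multiplying by the number of nonrespondents in that stratum gives $w(x)$, with an error that vanishes in $L^2$. ∎

**Proof of Theorem 1.** (i) Let
$$F_n=E\Big\{\sum_j\phi(X_j)\Bigm|\mathbb O\Big\}-\sum_jA\chi(O_j).$$
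By (2.1), $F_n$ differs from a function of $O_2,\dots,O_n$ by
$$E\{\chi(X_1)\mid\mathbb O\}-A\chi(O_1)+E(\varepsilon_n\mid\mathbb O),$$
which vanishes in $L^2$ by Lemma A.1.

The inequality of Efron and Stein (1981) states that $E|F_n-EF_n|^2\le\sum_iE|F_n-F_{n,i}|^2$ for any functions $F_{n,i}$ of the independent rows other than $O_i$. By symmetry, it gives $E|F_n-EF_n|^2=o(n)$. Assumption 2(d) gives $EF_n=o(\sqrt n)$. Thus $F_n=o_p(\sqrt n)$, and Assumption 1(a) yields the expansion. Its second term has conditional mean zero given $\mathbb O$, and its variance follows from (B.3) below with $g=\phi$.

(ii) Conditioning on $(\mathbb O,X_1)$ and using (2.1) gives the exact identity
$$
\operatorname{Cov}\Big\{g(X_1),\sum_j\phi(X_j)\Bigm|\mathbb O\Big\}=\operatorname{Cov}\{g(X_1),\chi(X_1)+\varepsilon_n\mid\mathbb O\}.
$$
Average the corresponding identities over all rows. The Cauchy–Schwarz inequality, Lemma A.1 and the law of large numbers give
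$$
E\{\hat B(g,\phi)\mid\mathbb O\}=\operatorname{Cov}\{\xi(g),\xi(\phi)\mid\mathbb O\}\to M(g,\chi)\quad\text{in }L^1. \tag{B.3}
$$

Let $R=\hat B(g,\phi)-E\{\hat B(g,\phi)\mid\mathbb O\}$. Given $\mathbb O$, $\hat B(g,\phi)$ is the sample covariance of $m$ i.i.d. pairs. The fourth-moment bounds therefore give $E|R|^2\le C'/m$. Subtracting $\hat M(g,\phi)=M(g,\phi)+o_p(1)$ proves (2.2) with $\phi$ in place of $\hat\phi$.

Replacing $\phi$ by $\hat\phi$ in either argument changes $\hat B$ by $o_p(1)$, by Assumption 1(a,b). It changes $\hat M$ by $o_p(1)$, because $|\hat M(u,v)|\le2\|u\|_n\|v\|_n$. ∎

**Proof of Theorem 2.** *Step 1: the regressors.* Fix $m$, and take versions of $D_j=\mathcal Mg_j$ bounded by 2. Let $\delta_n$ be the largest error of $\hat U(g_s,g_t)$ or $\hat M(g_s,g_t)$ over $s,t\le\max(N,J)$. Lemma A.1 and $N=n^{o(1)}$ give $N^2\delta_n=o_p(1)$. The criterion in Algorithm 1 is thus uniformly within $o_p(1)$ of $\|d-D_j\|^2-\|D_j\|^2$.

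Choose a finite dictionary combination $d^\circ$ with $\|d^\circ-D_j\|\le\epsilon$. It is eventually feasible, so $\|\hat D_j-d^\circ\|\le2\epsilon+o_p(1)$. The squared empirical and population norms of $\hat D_j-d^\circ$ differ by at most $4N^2\delta_n$. Also, $\|d^\circ-D_j\|_n\le\epsilon+o_p(1)$. Since $\epsilon$ is arbitrary, $\|\hat D-D\|_n=o_p(1)$, and hence $\hat U(\hat D)=U(D)+o_p(1)$.

*Step 2: the imputation noise.* Define the bounded, nonrandom function
$$w_m=M(G,w)^\top\{U(D)+\lambda I\}^{-1}D.$$
Theorem 1(ii) gives $\hat\Gamma(G,\hat\phi)=M(G,w)+R+o_p(1)$ with $E|R|^2\le C'J/m$. Since $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$, Step 1 yields
$$\|\hat w-w_m\|_n\le|R|/(2\sqrt\lambda)+o_p(1)$$
for each $m$. As $J/(m\lambda)\to0$, we obtain $\|\hat w-w_m\|_n\to_p0$.

*Step 3: the approximation.* A function $u$ is orthogonal to every $\mathcal Mg_j$ exactly when $\mathcal Mu=0$. The closed span of the $D_j$ is therefore $\mathcal Z^\perp$. Since $M(G,w)=E_Q(Dw_\perp^\top)$, the coefficient matrix of $w_m$ minimizes
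$$\|w_\perp-\beta^\top D\|^2+\lambda|\beta|^2.$$
Compare it with a fixed, finitely supported $\beta$ whose approximation error is at most $\epsilon$. This gives $\limsup_m\|w_m-w_\perp\|\le\epsilon$, so $w_m\to w_\perp$ in $L^2(Q)$.

*Step 4: conclusion.* We have $|\hat K(u,v)|\le\|u\|_n\|v\|_n$ and $\hat K=\hat U-(1-1/m)\hat M$. The first fact gives $\hat V-\hat K(\phi+w_m)\to_p0$. By the second and Lemma A.1, $\hat K(\phi+w_m)$ converges for fixed $m$ to $K(\phi+w_m)+M(\phi+w_m)/m$. This tends to $V_\perp$. If $w_0=0$, then $V_\perp=V$, and $\|w_m-w\|_n\to_p0$ by Lemma A.1 and Step 3. ∎

**Proof of Proposition 2.** Let $u\in\mathcal Z$. On each pattern, $u(X)$ equals a function of the coordinates observed in that pattern. If the pattern has positive probability given $X$, this equality holds for almost every $X$. Thus $u$ is almost everywhere free of each coordinate of $Y$. Equivalence to a product measure and Fubini's theorem make it a function of $Z$. The converse inclusion is immediate.

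In (i), $w_0=E_Qw=0$. In (ii), any separate parameters for $Z$ form their own block of $H$, and their columns of $\kappa$ vanish. So $w$ is linear in the score of $Y$ given $Z$. Under MAR and a correct model, $Q$ is the true law, and that score has conditional mean zero given $Z$. ∎

**Proof of Proposition 3.** By Lemma A.1, the modified statistic estimates
$$M_a(u,v)=M(u,v)+E_Q\{a\,Au\,(Av)^\top\}.$$
This form has the self-adjoint operator $\mathcal M_au=E_Q\{u-(1-a)Au\mid X\}$. For scalar $u$, $M_a(u,u)\ge E_Q(au^2)$, so the null space of $\mathcal M_a$ is trivial.

As in the preceding proof, $w$ is linear in the conditional score. When $a=1$, $Q$ draws $Y$ from $f(y\mid Z,\gamma^*)$, so $Aw=0$ whether or not the model is correct. Hence $M_a(G,w)=M(G,w)$. The proof of Theorem 2 now applies with $D=\mathcal M_aG$ and with $w$ in place of $w_\perp$. ∎

**Proof of Theorem 3.** By Theorem 1(i), in the iterated limit $\sqrt n(\bar\theta-\theta_0)$ has law $\mathcal N_k(0,V)$ under $H_0$. Also, $\hat V\to_pV$ and $\hat B(\hat\phi)/m\to_p0$. The function $\mathsf p$ is continuous when its matrix arguments are positive definite. Assumption 1(c) then gives (i), and gives (ii) under $H_0$.

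The conditional probability of $|\hat p-p_{\rm or}|>\epsilon$ given $\mathbb O$ is a statistic with values in $[0,1]$. Its expectation vanishes in the iterated limit under $H_0$. If this failed under a contiguous sequence, a diagonal subsequence would contradict contiguity. This proves (ii).

For (iii), a reparametrization leaves $\hat d_L$ unchanged and multiplies $\hat\phi$ by an invertible Jacobian $L$. Since $\hat w$ is linear in $\hat\phi$, each of $\hat\Omega$, $\hat V$ and $\hat B(\hat\phi)$ transforms as $\Sigma\mapsto L\Sigma L^\top$. This leaves $\mathsf p$ unchanged. ∎

**Proof of Theorem 4.** (i) For $z\in\mathcal Z$ and any $u$, we have $K(u,z)=U(u,z)=U(u_0,z)$. Therefore
$$K(w)=K(w_\perp)+\Delta,\qquad V=V_\perp+\Delta+U(\phi_0,w_0)+U(w_0,\phi_0).$$
By the Cauchy–Schwarz inequality, $U(\phi_0,w_0)=\Phi^{1/2}\rho\Delta^{1/2}$ for some contraction $\rho$.

By (3.1), $\Delta=M(\phi,w)-K(w_\perp)$. Theorem 1(ii) and the proof of Theorem 2 show that $\hat\Gamma(\hat\phi)$ and $\hat K(\hat w)$ converge to these two terms. Repeating the latter proof with $\hat M(G,\hat\phi)$ in place of $\hat\Gamma(G,\hat\phi)$ recovers $\phi_\perp$, and gives $\hat\Phi\to_p\Phi$.

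(ii) The $p$-value at the true $\rho$ is asymptotically uniform, as in Theorem 3, and $\hat p^+$ is at least as large. If $\Phi=0$ or $\Delta=0$, then $\hat V(\rho)\to_pV$ uniformly in $\rho$.

(iii) In $L^2(Q)\oplus\mathbb R$, the vectors $(A\phi_\perp,\sqrt\Phi)$ and $(Aw_\perp,\sqrt\Delta)$ have squared norms $K(\phi)=U(\phi)-M(\phi)$ and $K(w)=B-M(\phi)$. Their sum has squared norm $V^+$. Apply the triangle inequality. ∎

**Proof of Theorem 5.** *Step 1: the two families.* Let $e$ be an orthonormal basis for the span of the coordinates of $S_0$ and $w_0'$. Its entries are bounded, have mean zero and lie in $\mathcal Z$. The vectors $w_0=\kappa H^{-1}S_0$ and $w_0'$ have the same Gram matrix, so some orthogonal map of this span sends $w_0$ to $w_0'$. Write $S_0=L_1e$, and write its image as $L_2e$. Then
$$L_1L_1^\top=L_2L_2^\top,\qquad\kappa H^{-1}L_2e=w_0'.$$

In scenario $(s,\eta)$, the imputer knows $\eta$ and uses the model
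$$
f_{s,\eta}(x\mid\gamma)=f(x\mid\gamma)\exp\big[\{\eta+(L_s-L_1)^\top(\gamma-\gamma^*)\}^\top e(x)-\Lambda_s(\gamma,\eta)\big],
$$
where $\Lambda_s$ normalizes the density. The true law is $f_{s,\eta}(\cdot\mid\gamma^*)$, which does not depend on $s$. The missingness mechanism is unchanged. Because $e$ is also a function of $O$, all these models share the conditional laws $f(x\mid O,\gamma)$.

At $\eta=0$ the score is $S_\perp+L_se$. The observed information is $K(S_\perp)+L_sL_s^\top=H$, and $\kappa$ is unchanged because $M(\phi,e)=0$. For $s=2$, restrict the prior to a small closed ball around $\gamma^*$, so that the maximizer is unique. Regularity persists for small $\eta$, since each model is correct and the expected log-likelihood and its two derivatives are continuous in $\eta$. Proposition 1 gives influence $w_\perp+w_0'$ in scenario $(2,0)$, and its formula is continuous in $\eta$. This proves (i) and (ii).

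*Step 2: what the imputations depend on.* Let $\eta=h/\sqrt n$ and $e_n=n^{-1/2}\sum_ie(X_i)$, which is a function of $\mathbb O$. Relative to scenario $(s,0)$, the posterior is reweighted by $\exp b_n(t)$, where
$$b_n(t)=-n\{\Lambda_s(\gamma,\eta)-\Lambda_s(\gamma,0)-\Lambda_s(\gamma^*,\eta)+\Lambda_s(\gamma^*,0)\}.$$
The mixed derivative of $\Lambda_s$ is bounded and continuous, and equals $L_s$ at $(\gamma^*,0)$. Thus Lemma A.2 applies with $v=-L_sh$. By contiguity of the tilted laws of $\mathbb O$, the posterior of $t$ in scenario $(s,h/\sqrt n)$ is within $o_p(1)$ in total variation of
$$
\mathcal N\Big[H^{-1}\Big\{n^{-1/2}\sum_iAS_\perp(O_i)+L_s(e_n-h)\Big\},\,H^{-1}\Big].
$$
For fixed $m$, the released data are therefore generated, up to $o(1)$ in total variation, by applying one Markov kernel to $(\mathbb O,L_s(e_n-h))$. That kernel depends on neither $s$ nor $h$.

*Step 3: averaging over $h$.* Let $h\sim\mathcal N(0,\tau^2I)$ and $\Lambda(\eta)=\Lambda_s(\gamma^*,\eta)$. Given $\mathbb O$, the density of $h$ is proportional to
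$$\exp\{h^\top e_n-n\Lambda(h/\sqrt n)-|h|^2/(2\tau^2)\}.$$
Here $0\le n\Lambda(h/\sqrt n)\to|h|^2/2$. Put $b=\tau^2/(1+\tau^2)$. By dominated convergence, uniformly for bounded $e_n$, the conditional law of $e_n-h$ approaches $\mathcal N\{(1-b)e_n,bI\}$ in total variation.

Under the mixture, $e_n$ converges in law to $\mathcal N\{0,(1+\tau^2)I\}$. Hence, as $n\to\infty$ and then $\tau\to\infty$, the law of $(\mathbb O,e_n-h)$ approaches that of $(\mathbb O,\zeta)$ in total variation, where $\zeta$ is an independent standard normal vector. Since $L_1\zeta$ and $L_2\zeta$ have the same law, the distance between the two mixtures of released data tends to zero. Finally, $P(|h|\ge\delta\sqrt n)\to0$, and a supremum is at least an average. This proves (iii).

*Step 4: the attainable variances.* For $k=1$ and $\Phi>0$, take $w_0'=\pm\sqrt{\Delta/\Phi}\,\phi_0$. If $\Phi=0$, take $w_0'=w_0$. When $\dim\mathcal Z>2k$, choose $k$-vectors $z_1,z_2$ of jointly orthonormal, bounded, mean-zero functions in $\mathcal Z$ with $\phi_0=\Phi^{1/2}z_1$. Then
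$$w_0'=\Delta^{1/2}\{\rho^\top z_1+(I-\rho^\top\rho)^{1/2}z_2\}$$
gives $V(\rho)$. ∎

**Proof of Corollary 1.** Expanding $K(\phi+w)$ and using (3.1) gives $V=U(\phi)-B+U(\phi,w)+U(w,\phi)$. Transparency gives $U(\phi,w)=U(\phi_\perp,w)=M(g,w)$. Under block missingness, $\mathcal Mu=q(Z)\{u-E_Q(u\mid Z)\}$, so $\mathcal M(\phi/q)=\phi_\perp$. The last claim follows from Theorem 1(ii) and Lemma A.1. ∎

## References

Bartlett, J. W. and Hughes, R. A. (2020). Bootstrap inference for multiple imputation under uncongeniality and misspecification. *Stat. Methods Med. Res.* **29**, 3533–3546.

Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *Ann. Statist.* **50**, 930–948.

Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statist. Sinica* **32**, 1489–1514. arXiv:1711.08822.

Efron, B. (2015). Frequentist accuracy of Bayesian estimates. *J. R. Stat. Soc. B* **77**, 617–646.

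Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

Fay, R. E. (1992). When are inferences from multiple imputation valid? *Proc. Survey Res. Methods Sect., Amer. Statist. Assoc.*, 227–232.

Giordano, R. and Broderick, T. (2023). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.

Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* **69**, 19–27.

Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* **6**, 354–381.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Meng, X.-L. (1994). Multiple-imputation inferences with uncongenial sources of input. *Statist. Sci.* **9**, 538–558.

Robins, J. M. and Wang, N. (2000). Inference for imputation estimators. *Biometrika* **87**, 113–124.

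Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika* **85**, 935–948.

Xie, X. and Meng, X.-L. (2017). Dissecting multiple imputation from a multi-phase inference perspective: what happens when God's, imputer's and analyst's models are uncongenial? *Statist. Sinica* **27**, 1485–1594.

Yang, S. and Kim, J. K. (2016). A note on multiple imputation for method of moments estimation. *Biometrika* **103**, 244–251.

Yu, S., D'Agostino McGowan, L. and Williamson, B. D. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.
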